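# CountEM: Provably Fast Mini-Batch and Single-Pass Multiplicative Updates for the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multiplicative updates for the logarithmic loss on the simplex of $\mathbb R^d$. The EM algorithm reaches accuracy $\epsilon$ in $O(\log d/\epsilon)$ iterations on every instance, but each iteration reads all the data. Its ordered-subsets variants are faster in practice. Their guarantees, however, are asymptotic or need extra assumptions, and the stochastic first-order methods that need none have complexity $\tilde O(d^2/\epsilon^2)$.

We give a mini-batch method, CountEM, with the iteration bound of EM, batches of at most $2d$ rows, and only $O(\log(d/\epsilon))$ full passes. It needs no subset balance, consistency or conditioning assumption. We then give a single-pass method with $O(d\log n)$ memory and time per sample. Its excess loss after $n$ samples is $\tilde O(d/n)$ for every distribution, which is minimax optimal up to logarithms. The finite-sum result extends to quantum state tomography.

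## 1 Introduction

We consider the minimization of $-\mathbb E\log\langle a,x\rangle$ over probability vectors $x$. This problem covers the estimation of mixture weights, Poisson inverse problems such as emission tomography [1], and log-optimal investment [2]. The loss is convex, but neither it nor its gradient is Lipschitz, so the usual theory of stochastic gradient methods does not apply.

The standard solver is EM, a multiplicative update whose averaged iterate has error at most $(\log d)/t$ after $t$ passes over any dataset [3]. On large datasets it is commonly replaced by ordered-subsets EM (OS-EM) [4], which applies the update to one subset of the rows at a time. Early iterations make about as much progress as full ones, but OS-EM does not converge in general.

The existing remedies are of two types: (a) corrected versions of OS-EM, whose guarantees are asymptotic, local, or dependent on constants that can be arbitrarily large, and (b) online portfolio algorithms, which need no assumption but either converge at the slow rate $\sqrt{d/n}$ or cost at least $d^2$ per sample. To our knowledge, it has remained open whether cheap stochastic updates can keep the assumption-free $1/\epsilon$ rate of EM.

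We show that they can.

- In Section 2 we introduce CountEM. It rounds each sampled row to a 0/1 vector, which makes a per-coordinate average of the OS-EM type exactly unbiased.
- In Section 3 we show that it matches the iteration bound of EM up to a constant. Its cost is $\tilde O(\mathrm{nnz}(A)+d^2/\epsilon)$ in general and $\tilde O(\mathrm{nnz}(A)+d/\epsilon)$ for 0/1 matrices.
- In Section 4 we obtain the optimal statistical rate in a single pass, at total cost $\tilde O(d^2/\epsilon)$. For i.i.d. markets this answers, up to logarithmic factors, the question of fast and optimal portfolio selection [5].
- In Section 5 we extend the finite-sum result to density matrices.

**Notations.** We write $\Delta$ for the probability simplex of $\mathbb R^d$, with $d\ge2$, and $\mathbf 1$ for the all-ones vector. Products, exponentials and inequalities of vectors are coordinatewise. The number of nonzero entries is $\mathrm{nnz}(\cdot)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. Costs count real arithmetic operations, including $\exp$ and $\log$.

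### 1.1 Problem setup

Let $a$ be a random nonzero vector in $\mathbb R_+^d$. We want to solve

$$F_*=\min_{x\in\Delta}F(x),\qquad F(x):=-\mathbb E\log\langle a,x\rangle .$$

Rescaling $a$ does not change the excess loss, so we assume $\max_j a_j=1$. Let $x_*$ be a minimizer and let

$$g(x):=-\nabla F(x)=\mathbb E\big[a/\langle a,x\rangle\big].$$

We have $\langle x,g(x)\rangle=1$, and optimality gives $g(x_*)\le\mathbf 1$ [6, Section 16.2]. The EM update is $x\leftarrow x\,g(x)$.

In the *finite-sum* setting, $a$ equals the row $a_i$ of a matrix $A\in\mathbb R_+^{n\times d}$ with probability $w_i>0$, and we delete zero columns. For example, take independent counts $Y_i\sim\mathrm{Poisson}(\langle h_i,\lambda\rangle)$ with total $Y$. Maximum likelihood over $\lambda\ge0$ reduces to this problem with

$$w_i=Y_i/Y,\qquad a_{ij}\propto h_{ij}\Big/\sum_{i'}h_{i'j},\qquad \lambda_j=Yx_j\Big/\sum_ih_{ij}.$$

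In the *streaming* setting, the law of $a$ is arbitrary and we see independent samples, once each.

### 1.2 Related work

**Ordered subsets.** Hudson and Larkin [4] prove that OS-EM converges when the data can be fitted exactly and the subsets are balanced, meaning that each subset carries the same fraction of every column sum. Byrne [7] removes the balance condition by rescaling the step, still for exactly fitted data. Vanishing step sizes [8] give asymptotic convergence on noisy data.

**Variance reduction.** Our methods use a periodically refreshed anchor point, as in SVRG [9]. Such corrections have been applied to EM [10, 11], to emission tomography [12] and to Bregman gradient methods [13]. The resulting guarantees are local or asymptotic, or involve regularity constants that are not uniformly bounded over the problems above.

**Portfolio algorithms.** Soft-Bayes [14] costs $O(d)$ per sample and gives excess loss $\tilde O(\sqrt{d/n})$. The closest result to ours is that of Tsai, Cheng and Li [15]. Their stochastic dual averaging costs $\tilde O(d^2/\epsilon^2)$ on the simplex and $\tilde O(d^3/\epsilon^2)$ on density matrices. Fast rates follow from the universal portfolio [16] and from second-order methods [17, 18, 19], at a cost of at least $d^2$ per sample. Interior-point methods depend logarithmically on $1/\epsilon$ but solve $d\times d$ linear systems, and we do not compete with them at very high accuracy.

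**Fast rates in one pass.** Bach and Moulines [20] obtain the rate $1/n$ for least squares without strong convexity, and use it to approximate Newton steps for logistic regression. Streaming SVRG [21] estimates the anchor gradient from a batch. Section 4 uses both ideas. Their analyses involve moment or conditioning constants that are unbounded here.

**Other tools.** Averaging each coordinate over the samples that involve it is the rule of Défossez and Bach [22], and Lemma 1 uses their computation of its mean. We also use mixing with the anchor [23], exponentiated gradient updates [24, 25], an optimistic step [26], and copies of each coordinate at several scales, as in multi-scale experts algorithms [27]. Lemma 6 uses the random sparsification argument of margin bounds [28].

## 2 CountEM for finite sums

Fix a positive anchor $y\in\Delta$ with $g(y)\le2\cdot\mathbf 1$. For a positive $x\in\Delta$, let $q_i:=\langle a_i,y\rangle/\langle a_i,x\rangle$. Then $g_j(x)/g_j(y)$ is a weighted average of the $q_i$, with weights proportional to $w_ia_{ij}/\langle a_i,y\rangle$.

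OS-EM estimates averages of this kind by restricting both the numerator and the denominator to a subset. This keeps the estimate bounded, but makes it biased. The bias disappears when the weights within the subset are all 0 or 1, and we arrange this by rounding.

**Counting.** Define

$$S:=\sum_i\frac{w_i}{\langle a_i,y\rangle},\qquad \pi_i:=\frac{w_i}{S\langle a_i,y\rangle},\qquad B:=\lceil S\rceil .$$

Draw $i_1,\dots,i_B\sim\pi$ and $U_1,\dots,U_B$ uniform on $[0,1]$, all independent. Coordinate $j$ keeps the samples in $D_j:=\{b:U_b<a_{i_bj}\}$. This set is nonempty with probability $\kappa_j:=1-(1-g_j(y)/S)^B$. Our estimate of $g(x)-g(y)$ is

$$e_j:=\frac{g_j(y)}{\kappa_j}\cdot\frac1{|D_j|}\sum_{b\in D_j}(q_{i_b}-1),\tag{2.1}$$

with $e_j:=0$ if $D_j=\varnothing$.

**The update.** With $\eta=1/16$ and $c:=(g(y)-\mathbf 1)/2$, an epoch runs

$$z_t\propto\exp\Big(\eta\,tc+\eta\sum_{t'<t}e_{t'}\Big),\qquad z_t\in\Delta,\qquad x_t=\frac{y+z_t}2,\tag{2.2}$$

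where $e_t$ is the estimate (2.1) at $x_t$. The average $y^+$ of the $x_t$ becomes the next anchor, provided that $g(y^+)\le2\cdot\mathbf 1$.

**The two halves.** We mix with the anchor in proportion $1/2$, and we keep only half of its gradient. With these choices, $\langle z_t,c+\mathbb Ee_t\rangle$ is exactly $-\sum_iw_i(q_i-1)^2/q_i$. The same sum controls the variance of $e_t$, so the noise is absorbed at a constant step size.

## 3 Convergence results

Algorithm 1 in the supplementary material gives the full method, and Section C gives the proof of the next theorem. Let

$$\tau:=\min_i\|a_i\|_1\ge1,\qquad \rho:=\max_i\frac{\mathrm{nnz}(a_i)}{\|a_i\|_1}\in[1,d].$$

**Theorem 1.** *For every $A$ and $w$, after $K\ge1$ epochs containing $\bar T$ mini-batch steps in total, CountEM satisfies*

$$\mathbb EF(y_K)-F_*\le(3/4)^K\le\frac{600\log(12d)}{\bar T}.$$

*It evaluates $g$ only $K+\lceil\log_2d\rceil$ times, and every mini-batch has at most $\lceil2d/\tau\rceil$ rows. Moreover, $F(y_K)\to F_*$ almost surely. Expected error $\epsilon\in(0,1)$ is reached at expected cost*

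$$O\Big(\mathrm{nnz}(A)\log\frac d\epsilon+\frac{\rho\,d\log d}\epsilon\Big).$$

| Method | Cost on the simplex | Cost on density matrices |
|---|---|---|
| EM [3] | $\mathrm{nnz}(A)/\epsilon$ | $(nd^2+d^3)/\epsilon$ |
| Stochastic dual averaging [15] | $d^2/\epsilon^2$ | $d^3/\epsilon^2$ |
| Theorems 1 and 3 | $\mathrm{nnz}(A)+\rho d/\epsilon$ | $nd^2+d^3/\epsilon$ |
| Theorem 2 | $d^2/\epsilon$ | not covered |

*Table 1: Cost of expected error $\epsilon$, up to logarithmic factors.*

**Speed-up over EM.** The iteration bound is that of EM up to a constant, and the batch size does not grow with $n$. It shrinks when the rows are spread out. For 0/1 rows with $k$ ones, a batch has at most $\lceil2d/k\rceil$ rows and a step costs $O(d)$, the cost of writing down the iterate.

**Noisy data.** The theorem does not require that the data can be fitted exactly, and the step size never decreases.

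## 4 Single-pass updates

A stream creates two difficulties. We cannot sample from $\pi$, and $g(y)$ must be estimated from heavy-tailed ratios $a_j/\langle a,y\rangle$. We handle both by keeping several copies of each coordinate, capped at different levels.

Let $N=2^\ell$. Given an anchor $y$, define for $j\le d$ and $C\in\{4,8,\dots,N\}$

$$\beta_{j,C}(a):=\min\Big(\frac{a_j}{C\langle a,y\rangle},\,1\Big),\qquad\gamma_{j,C}:=\frac1C.\tag{4.1}$$

An epoch first estimates the mean of $\beta$ from $N$ samples. It then runs $N$ multiplicative steps on the copies, and moves the anchor a fixed fraction of the way to the result (Algorithm 2). The analysis uses the copy of $j$ with $C\approx4/x_{*j}$, which the algorithm does not need to know.

**Theorem 2.** *Let $\ell\ge3$ and $N=2^\ell\ge d\ell$. Algorithm 2 reads $n=512\ell^2N$ samples once each, with $O(d\ell)$ memory and $O(d\ell)$ operations per sample. For every law of $a$, its output $\hat x\in\Delta$ satisfies*

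$$\mathbb EF(\hat x)-F_*=O\Big(\frac{d\ell^4}N\Big)=O\Big(\frac{d\log^6n}n\Big).$$

**Optimality.** When $a$ is a random coordinate vector, the problem is to estimate a multinomial distribution in Kullback–Leibler divergence. Its minimax risk is asymptotic to $(d-1)/(2n)$ [29], so only the logarithmic factor can be improved.

**Corollary 1.** *For i.i.d. returns $a_1,\dots,a_T$ with $T\ge2$, there is a portfolio strategy with $O(d\log T)$ memory and time per round whose expected regret against the best constant portfolio in hindsight is $O(d\log^7T)$.*

## 5 Extension to density matrices

In maximum-likelihood state tomography, $x$ is a $d\times d$ Hermitian positive semidefinite matrix of trace 1. The data are nonzero matrices $a_i\succeq0$, and $\langle a_i,x\rangle=\operatorname{tr}(a_ix)$. We scale the data so that $a_i\preceq I$ and $\tau:=\min_i\operatorname{tr}a_i\ge1$, for instance by dividing by the trace. By restricting to the joint range, we may assume $\sum_ia_i\succ0$.

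We run Algorithm 1 with $I$ in place of $\mathbf 1$, the semidefinite order, and matrix exponentials and logarithms. There are no coordinates to count, so we replace (2.1) by

$$e:=\frac SB\sum_{b=1}^B(q_{i_b}-1)\,a_{i_b}.\tag{5.1}$$

**Theorem 3.** *The convergence, evaluation and batch-size bounds of Theorem 1 hold for density matrices. Counting $O(d^3)$ per eigendecomposition, expected error $\epsilon$ costs*

$$O\big((nd^2+d^3)\log(d/\epsilon)+d^3(\log d)/\epsilon\big).$$

Up to logarithms, this improves on [15] when $n\ll d/\epsilon^2$. For Pauli observables, the $a_i$ are projectors of rank $d/2$, and a batch contains at most four of them.

## 6 Conclusion

Mini-batch multiplicative updates can keep the assumption-free rate of EM, and one pass at nearly linear cost per sample gives the optimal statistical rate up to logarithms. These results concern modified updates, not OS-EM itself. We have not optimized the constants or the powers of the logarithm, and we report no experiments. The adversarial version of the portfolio question in [5] is not addressed.

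---

# Supplementary material

## Introduction

Section A states the algorithms. Section B bounds the moments of the mini-batch estimates. Section C proves Theorems 1 and 3, and Section D proves Theorem 2 and Corollary 1.

In Sections B and C we identify vectors with diagonal matrices, so that one proof covers both settings. In the vector setting, "Hermitian" should be read as "diagonal". We use the following standard facts about Hermitian matrices, all of which can be found in [30] or [25]:

- $\operatorname{tr}e^{H+M}\le\operatorname{tr}(e^He^M)$ (Golden–Thompson).
- The map $\operatorname{tr}\exp$ is monotone, and $\log\operatorname{tr}\exp$ is convex with gradient $e^H/\operatorname{tr}e^H$.
- The logarithm is operator concave.
- For fixed $H$ and random $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [30, Corollary 3.3].

We also use $e^u\le1+u+u^2$ for $u\le1$.

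## A Algorithms

**Algorithm 1 (CountEM).** Set $\eta=1/16$ and $K_0=\lceil\log_2d\rceil$.

1. For $k=1,\dots,K_0$, let $u_k\propto\exp\big(\sum_{k'<k}\log g(u_{k'})\big)$ have total mass 1. On the simplex, these are the EM iterates from the uniform vector. Let $y_0$ be their average.
2. For $k=0,1,\dots$, with $y=y_k$:
   - Run (2.2) for $T_k=\lceil192\log(12d)(4/3)^k\rceil$ steps, and let $y^+$ be the average of the $x_t$.
   - Set $y_{k+1}=y^+$ if $g(y^+)\le2\cdot\mathbf 1$, and $y_{k+1}=y$ otherwise.

**Algorithm 2 (single pass).** Set $\theta=1/128$, $\eta=\theta/4$, $\lambda=13\ell^3/N$, $K=256\ell^2$ and $y_0=\mathbf 1/d$.

1. For $k=0,\dots,K-1$, with $y=y_k$ and $\beta,\gamma$ as in (4.1):
   - Let $\hat\beta$ be the mean of $\beta(a)$ over $N$ fresh samples, and let $c=\hat\beta-\gamma-\lambda\mathbf 1$.
   - For $t=1,\dots,N$, draw a fresh sample $a_t$ and set
   $$\zeta_t=\exp\Big(\eta\,tc-\eta\sum_{t'<t}\sigma_{t'}\beta(a_{t'})\Big),\qquad s_t=\langle\beta(a_t),\zeta_t\rangle-1,\qquad\sigma_t=\frac{s_t}{1+\theta s_t}.$$
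   - With $z_{t,j}=\sum_C\zeta_{t,j,C}/C$, set
   $$y_{k+1}=(1-\theta)y+\frac\theta N\Big(\mathbf 1+\sum_{t=1}^Nz_t\Big).$$
2. Return $\hat x=(1-\frac1N)\,y_K/\|y_K\|_1+\frac1{Nd}\mathbf 1$.

Algorithm 2 stores only running sums. Its anchors are not normalized, and by induction they satisfy $y_k\ge\mathbf 1/N$.

## B Moments of the mini-batch estimates

Fix $y,z\succ0$ of trace 1 with $g(y)\preceq2I$, and let $x=(y+z)/2$. Then $0<q_i\le2$. Define

$$P_i:=\frac{w_ia_i}{\langle a_i,y\rangle},\qquad m:=\sum_i(q_i-1)P_i=g(x)-g(y),\qquad Q:=\sum_i(q_i-1)^2P_i .$$

Since $\sum_iP_i=g(y)$ and $|q_i-1|\le1$, we have $0\preceq Q\preceq2I$.

**Lemma 1.** *The estimates (2.1) and (5.1) both satisfy $\mathbb Ee=m$. For every Hermitian $H$ and $|\alpha|\le1/3$,*

$$\mathbb E\operatorname{tr}\exp(H+\alpha e)\le\operatorname{tr}\exp(H+\alpha m+3\alpha^2Q).$$

*Proof.* Consider (2.1) first. We have $\mathbb P(b\in D_j,\ i_b=i)=\pi_ia_{ij}=P_{ij}/S$. Conditionally on $D_j$, the indices $(i_b)_{b\in D_j}$ are therefore i.i.d. with law $P_{ij}/g_j(y)$. Multiplying the conditional mean by $\kappa_j=\mathbb P(D_j\neq\varnothing)$ gives $\mathbb Ee_j=m_j$, as in [22, Lemma 1].

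Since $B\ge S$,

$$\kappa_j\ge1-e^{-g_j(y)}\ge\frac{g_j(y)}{1+g_j(y)},$$

so $g_j(y)/\kappa_j\le3$ and $|e_j|\le3$. The square of an average is at most the average of the squares, which gives $\mathbb Ee_j^2\le(g_j(y)/\kappa_j)Q_j\le3Q_j$. Hence $\mathbb Ee^{\alpha e_j}\le\exp(\alpha m_j+3\alpha^2Q_j)$. Multiply by $e^{H_j}$ and sum over $j$.

For (5.1), write $e=\sum_bX_b$, where the $X_b$ are independent and $\|X_b\|\le1$. We have $\mathbb EX_b=m/B$. Since $a_i^2\preceq a_i$, we also have $\mathbb EX_b^2\preceq SQ/B^2\preceq Q/B$. Thus

$$\log\mathbb Ee^{\alpha X_b}\preceq\mathbb Ee^{\alpha X_b}-I\preceq(\alpha m+\alpha^2Q)/B.$$

Apply [30, Corollary 3.3] once for each $b$. ∎

**Lemma 2.** *Let $J:=\langle x,Q\rangle$ and $c=(g(y)-I)/2$. Then*

$$\langle z,c+m\rangle=-J,\qquad\langle z,Q\rangle\le2J,\qquad m^2\preceq2Q.$$

*Proof.* We have $\langle y,P_i\rangle=w_i$ and $\langle x,P_i\rangle=w_i/q_i$, so $\langle z,P_i\rangle=w_i(2/q_i-1)$. As $c+m=\sum_i(q_i-\frac12)P_i-\frac12I$,

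$$\langle z,c+m\rangle=\sum_iw_i\Big[\big(q_i-\tfrac12\big)\big(\tfrac2{q_i}-1\big)-\tfrac12\Big]=-\sum_iw_i\frac{(q_i-1)^2}{q_i}=-J.$$

The second claim follows from $z\preceq2x$. For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives

$$|v^*mu|\le\sum_i|q_i-1|\sqrt{v^*P_iv}\,\sqrt{u^*P_iu}\le\sqrt{2\,u^*Qu}.$$

Maximizing over $v$ proves the third claim. ∎

## C Proof of convergence of CountEM

We measure progress by

$$\Gamma(x):=\langle x_*,g(x)\rangle-1=\langle\nabla F(x),x-x_*\rangle\ge F(x)-F_*\ge0.$$

Because $u\mapsto1/u$ is convex, $g$ is convex in the semidefinite order, and so $\Gamma$ is convex.

### C.1 Initialization

The next lemma is the argument of Lin, Cheng and Li [3], included for completeness.

**Lemma 3.** *We have $g(y_0)\preceq2I$, and hence $\Gamma(y_0)\le1$.*

*Proof.* Let $G_k=g(u_k)\succ0$ and $Z_k=\operatorname{tr}\exp\sum_{k'<k}\log G_{k'}$. Golden–Thompson gives $Z_{k+1}\le Z_k\langle u_k,G_k\rangle=Z_k$, and $Z_1=d$. Therefore

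$$\frac1{K_0}\sum_k\log G_k\preceq\frac{\log d}{K_0}I\preceq(\log2)I.$$

Let $G:=\big(\frac1{K_0}\sum_kG_k^{-1}\big)^{-1}$. Operator concavity gives $\log G\preceq\frac1{K_0}\sum_k\log G_k$, so $G\preceq2I$.

For any vector $v$, the vectors $v_k=G_k^{-1}Gv$ have average $v$. The map $(v,x)\mapsto v^*g(x)v$ is a sum of quadratic-over-linear functions, so it is jointly convex. Hence

$$v^*g(y_0)v\le\frac1{K_0}\sum_kv_k^*G_kv_k=v^*Gv.\qquad∎$$

### C.2 One epoch

**Lemma 4.** *If $g(y)\preceq2I$, an epoch of length $T$ satisfies*

$$\mathbb E\Gamma(y^+)\le\frac12\Gamma(y)+\frac{16\log d}T,\qquad\mathbb P\big(g(y^+)\not\preceq2I\big)\le2de^{-T/192}.$$

*Proof.* Let $H_t=\eta\sum_{t'<t}(c+e_{t'})$ and $W_t=\operatorname{tr}e^{H_t}$. Write $m_t,Q_t,J_t$ for the quantities of Section B at $z_t$, and $\mathbb E_t$ for the expectation over the $t$-th batch.

*Step 1: $W_t$ is a supermartingale.* Since $z_t\propto e^{H_t+\eta c}$, convexity of $\log\operatorname{tr}\exp$ gives

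$$\operatorname{tr}e^{H_t+\eta c}\le W_t\,e^{\eta\langle z_t,c\rangle}.$$

Let $M=\eta m_t+3\eta^2Q_t$, which has norm at most 1. By Lemma 2 and $Q_t^2\preceq2Q_t$,

$$M^2\preceq2\eta^2m_t^2+18\eta^4Q_t^2\preceq(4\eta^2+36\eta^4)Q_t.$$

It follows that $e^M\preceq I+\eta m_t+7.5\,\eta^2Q_t$. Lemma 1, Golden–Thompson and Lemma 2 now give

$$\mathbb E_tW_{t+1}\le\operatorname{tr}\big(e^{H_t+\eta c}\big)\,\langle z_t,e^M\rangle\le W_t\exp\big(\eta\langle z_t,c+m_t\rangle+15\eta^2J_t\big)=W_t\,e^{-\eta(1-15\eta)J_t}\le W_t .$$

Thus $\mathbb EW_{T+1}\le W_1=d$.

*Step 2: contraction.* We have $\langle x_*,H_{T+1}\rangle\le\log W_{T+1}$ and $\langle x_*,c+m_t\rangle=\Gamma(x_t)-\frac12\Gamma(y)$. Taking expectations and using Jensen's inequality,

$$\eta\sum_{t=1}^T\Big(\mathbb E\Gamma(x_t)-\tfrac12\Gamma(y)\Big)\le\log d .$$

Convexity of $\Gamma$ gives the first claim.

*Step 3: acceptance.* Markov's inequality for $W_{T+1}$ shows that, except with probability $de^{-T/128}$,

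$$\frac1T\sum_t(c+e_t)\preceq\frac18I .$$

Next apply Lemma 1 repeatedly with $\alpha=-1/32$, using $Q_t\preceq2I$. This yields

$$\mathbb E\operatorname{tr}\exp\Big(\frac1{32}\sum_t(m_t-e_t)\Big)\le d\,e^{6T/1024}.$$

So $\frac1T\sum_t(m_t-e_t)\preceq\frac38I$, except with probability $de^{-3T/512}$. Both failure probabilities are at most $de^{-T/192}$. When both bounds hold,

$$g(y^+)\preceq\frac1T\sum_tg(x_t)=\frac1T\sum_t(c+m_t)+\frac{g(y)+I}2\preceq2I.\qquad∎$$

### C.3 Proof of Theorems 1 and 3

By Lemma 3 and the acceptance test, $g(y_k)\preceq2I$ for all $k$. By Lemma 4, each epoch is rejected with conditional probability at most $1/6$. Since $\Gamma\ge0$,

$$\mathbb E\Gamma(y_{k+1})\le\Big(\frac12+\frac16\Big)\mathbb E\Gamma(y_k)+\frac1{12}\Big(\frac34\Big)^k.$$

Induction gives $\mathbb E\Gamma(y_k)\le(3/4)^k$. This sequence is summable, so $\Gamma(y_k)\to0$ almost surely. Also $T_k\le193\log(12d)(4/3)^k$, so $\bar T\le579\log(12d)(4/3)^K$. This proves the error bound.

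For the batch size, $\langle a_i,y\rangle\le1$ gives $S\ge1$, and $\tau S\le\operatorname{tr}g(y)\le2d$.

On the simplex, one evaluation of $g$ costs $O(\mathrm{nnz}(A))$, including the construction of an alias table for $\pi$. Since $B\le2S$, the expected number of entries read in a step is

$$B\sum_i\pi_i\,\mathrm{nnz}(a_i)\le2\rho\sum_i\frac{w_i\|a_i\|_1}{\langle a_i,y\rangle}=2\rho\sum_jg_j(y)\le4\rho d .$$

The rest of the step costs $O(d)$. For matrices, a full pass costs $O(nd^2+d^3)$ and a step costs $O(Bd^2+d^3)=O(d^3)$. Taking $K=\lceil\log_{4/3}(1/\epsilon)\rceil$ finishes the proof. ∎

## D Proof of convergence of the single-pass method

For $s\ge-1$, let $\sigma(s)=s/(1+\theta s)$ and $\omega(s)=s^2/(1+\theta s)$. Direct computation gives

$$(1+s)\sigma=s+(1-\theta)\omega,\qquad(1+s)\sigma^2\le\omega/\theta,\qquad(s-1/\theta)_+\le\theta\omega.\tag{D.1}$$

### D.1 A capped potential

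Let $C_j$ be the smallest $C\in\{4,8,\dots,N\}$ with $x_{*j}C\ge4$, or $N$ if there is none. In both cases $x_{*j}C_j\le8$. Define

$$\chi_j(b)=\begin{cases}b&\text{if }b\le C_j,\\ C_j\big(1+\log(b/C_j)\big)&\text{otherwise,}\end{cases}\qquad\Phi(y)=\mathbb E\sum_jx_{*j}\,\chi_j\Big(\frac{a_j}{\langle a,y\rangle}\Big)+\|y\|_1-2 .$$

Each $\chi_j$ is increasing and concave, with $b\chi_j'(b)=\min(b,C_j)$. The derivative of $u\mapsto\chi_j(a_j/u)$ is $-\min(a_j/u,C_j)/u$, which is nonpositive and nondecreasing. Thus $\Phi$ is convex on positive vectors, and its first term is nonincreasing in $y$.

For a given anchor $y$, write

$$b_j=\frac{a_j}{\langle a,y\rangle},\qquad r=\sum_jx_{*j}b_j,\qquad\tilde r=\sum_jx_{*j}\min(b_j,C_j),\qquad\tilde\Gamma(y)=\mathbb E\tilde r+\|y\|_1-2 .$$

**Lemma 5.** *If $y\ge\mathbf 1/N$, then $0\le F(y/\|y\|_1)-F_*\le\Phi(y)\le2\ell\,\tilde\Gamma(y)$.*

*Proof.* We have $b_j\le N$. Let $\mathcal C$ be the event that $b_j>C_j$ for some $j$. Any such $j$ has $C_j<N$, hence $x_{*j}C_j\ge4$. So $\tilde r\ge4$ on $\mathcal C$, while $\tilde r=r$ outside $\mathcal C$.

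Optimality gives $\mathbb E[1/r]=\langle y,g(x_*)\rangle\le\|y\|_1$. Therefore

$$\tilde\Gamma(y)\ge\mathbb E[\tilde r+1/r-2]\ge\tfrac12\,\mathbb E[\tilde r\,1_{\mathcal C}].$$

It follows that

$$\Phi(y)-\tilde\Gamma(y)=\mathbb E\sum_jx_{*j}C_j\log_+\frac{b_j}{C_j}\le(\log N)\,\mathbb E[\tilde r\,1_{\mathcal C}]\le2(\log N)\,\tilde\Gamma(y).$$

Since $1+2\log N\le2\ell$, this proves the last inequality of the lemma.

For the middle one, we claim that $\sum_jx_{*j}\chi_j(b_j)\ge1+\log r$. Outside $\mathcal C$, the left side equals $r$. On $\mathcal C$, let $\Lambda=\max_jb_j/C_j>1$. Then $r\le\Lambda\tilde r$, and the left side is at least

$$\tilde r+4\log\Lambda\ge1+\log(\Lambda\tilde r)\ge1+\log r.$$

Hence $F(y/\|y\|_1)-F_*=\mathbb E\log r+\log\|y\|_1\le\Phi(y)$. ∎

### D.2 Error of the anchor estimate

**Lemma 6.** *Let $\beta$ be a random vector in $[0,1]^{d'}$ with $d'\le N$, and let $\hat\beta$ be the mean of $N$ independent copies. With probability at least $1-3N^{-3}$, for all $\zeta\in\mathbb R_+^{d'}$,*

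$$\langle\hat\beta-\mathbb E\beta,\zeta\rangle\le\tfrac12\,\mathbb E\,\omega\big(\langle\beta,\zeta\rangle-1\big)+\lambda\|\zeta\|_1+O(d'\ell/N).$$

*Proof.* Let $\hat{\mathbb E}$ and $\hat{\mathbb P}$ refer to the empirical distribution. Set $R=\langle\beta,\zeta\rangle$, $\omega=\omega(R-1)$, $R_0=8(1+1/\theta)$ and $X=\min(R,R_0)-1$. Then

$$(\hat{\mathbb E}-\mathbb E)R\le(\hat{\mathbb E}-\mathbb E)X+\hat{\mathbb E}(R-R_0)_+ .$$

*Bounded part.* For fixed $\zeta$ we have $\log\mathbb Ee^{X/R_0}\le\mathbb EX/R_0+\mathbb EX^2/R_0^2$. So, except with probability $\delta$,

$$(\hat{\mathbb E}-\mathbb E)X\le\frac{\mathbb EX^2}{R_0}+\frac{R_0\log(1/\delta)}N .$$

Take a union bound over the grid of spacing $N^{-2}$ in $[0,R_0N]^{d'}$. The logarithm of its size is $O(d'\ell)$. Moving $\zeta$ to the grid changes $X$ by at most $1/N$ and $X^2/R_0$ by at most $2/N$. Outside this box, the deviation is at most $R_0\le\|\zeta\|_1/N$.

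As $\omega(\cdot)$ increases on $\mathbb R_+$, we have $X^2\le(1+\theta R_0)\omega\le R_0\omega/4$. Thus, with probability at least $1-N^{-3}$, for all $\zeta$,

$$(\hat{\mathbb E}-\mathbb E)X\le\tfrac14\mathbb E\omega+\|\zeta\|_1/N+O(d'\ell/N).\tag{D.2}$$

*Tail.* Let $\mu=4\log N\ge8$. For a vector $\nu$ of nonnegative integers, let $E_\nu=\{\langle\beta,\nu\rangle\ge\mu/2\}$. A binomial variable with mean $M$ exceeds $2M+v$ with probability at most $e^{(e-1)M-2M-v}\le e^{-v}$. There are at most $N^k$ vectors $\nu$ with $\|\nu\|_1=k$, and $E_0$ is empty. So, except with probability $\sum_{k\ge1}N^{-3k}\le2N^{-3}$,

$$\hat{\mathbb P}(E_\nu)\le2\,\mathbb P(E_\nu)+\mu\|\nu\|_1/N\qquad\text{for all }\nu.\tag{D.3}$$

Fix $\zeta\neq0$ and $u>0$, and draw independent $\nu_k\sim\mathrm{Poisson}(\mu\zeta_k/u)$. For fixed $\beta$, the variable $Z=\langle\beta,\nu\rangle$ has mean $\mu R/u$ and variance at most its mean. It also satisfies $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. This has two consequences:

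- If $R>u$, Chebyshev's inequality gives $Z\ge\mu/2$ with probability at least $1/2$.
- If $R\le u/8$, then $Z\ge\mu/2$ with probability at most $e^{(e-1)\mu/8-\mu/2}\le e^{-\mu/4}=1/N$.

Averaging (D.3) over $\nu$ therefore yields

$$\hat{\mathbb P}(R>u)\le4\,\mathbb P(R>u/8)+\frac4N+\frac{2\mu^2\|\zeta\|_1}{uN}.$$

We integrate over $u\ge R_0$. The left side vanishes for $u\ge\|\zeta\|_1$, and we bound it by 1 for $u\le\|\zeta\|_1/N$. This gives

$$\hat{\mathbb E}(R-R_0)_+\le32\,\mathbb E(R-R_0/8)_++\frac{(5+32\log^3N)\|\zeta\|_1}N\le\frac14\mathbb E\omega+\frac{12\ell^3\|\zeta\|_1}N,$$

where the last step uses (D.1) and $32\theta=1/4$. Adding (D.2) proves the lemma. ∎

### D.3 One epoch

Fix $y\ge\mathbf 1/N$. The number of copies is $d'=d(\ell-1)\le N$. Let $\mathcal G$ be the event of Lemma 6 for the first $N$ samples of the epoch, and let $y^+$ be the next anchor.

**Lemma 7.** *We have $\mathbb E[\Phi(y^+)1_{\mathcal G}]\le\big(1-\frac\theta{2\ell}\big)\Phi(y)+O(d\ell^3/N)$.*

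*Proof.* In Steps 1 to 3 we condition on $\hat\beta$ and assume $\mathcal G$. Note that $\langle\gamma,\zeta_t\rangle=\|z_t\|_1$.

*Step 1: total weight.* Let $\xi_t=\eta\sum_{t'<t}(c-\sigma_{t'}\beta(a_{t'}))$ and $W_t=\|e^{\xi_t}\|_1$, so that $\zeta_t=e^{\xi_t+\eta c}$. The inequality $1-e^{-u}\le u$ gives

$$\|\zeta_t\|_1\le W_t+\eta\langle\zeta_t,c\rangle.$$

Since $|\eta\sigma_t|\le1$ and $\beta^2\le\beta$,

$$W_{t+1}\le\|\zeta_t\|_1-\eta\sigma_t(1+s_t)+\eta^2\sigma_t^2(1+s_t).$$

By (D.1) and $1-\theta-\eta/\theta\ge1/2$, these two bounds give

$$W_{t+1}-W_t\le\eta\big(\langle\zeta_t,c\rangle-s_t-\tfrac12\omega(s_t)\big).$$

Now take the expectation over $a_t$. We have

$$\langle\zeta_t,c\rangle-\mathbb E_ts_t=\langle\hat\beta-\mathbb E\beta,\zeta_t\rangle-\lambda\|\zeta_t\|_1+1-\|z_t\|_1.$$

Applying Lemma 6 at $\zeta_t$, summing over $t$ and using $W_1=d'$, we obtain

$$\frac{\mathbb EW_{N+1}}{\eta N}\le1-\frac1N\sum_t\mathbb E\|z_t\|_1+O(d\ell^2/N).\tag{D.4}$$

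*Step 2: comparator.* Define $v$ by $v_{j,C_j}=x_{*j}C_j$, with all other entries zero. It satisfies

$$\langle v,\beta\rangle=\tilde r,\qquad\langle v,\gamma\rangle=1,\qquad\|v\|_1\le8d.$$

For a scalar $p\in(0,8]$ we have $p\xi\le e^\xi+p\log p-p\le e^\xi+9$. Hence $\langle v,\xi_{N+1}\rangle\le W_{N+1}+9d$. Dividing by $\eta N$ and using (D.4),

$$\frac1N\sum_t\mathbb E\big[\|z_t\|_1-\sigma_t\,\tilde r(a_t)\big]\le2-\langle v,\hat\beta\rangle+O(d\ell^3/N).\tag{D.5}$$

*Step 3: decrease of $\Phi$.* Let $x_t=(1-\theta)y+\theta z_t$. For any $a$, put $s=\langle\beta(a),\zeta_t\rangle-1$. Since $\beta_{j,C}\le b_j/C$, we have $\langle a,x_t\rangle\ge(1+\theta s)\langle a,y\rangle$. Equivalently,

$$\frac{a_j}{\langle a,x_t\rangle}\le b_j\big(1-\theta\sigma(s)\big).$$

Monotonicity and concavity of $\chi_j$ give

$$\chi_j\Big(\frac{a_j}{\langle a,x_t\rangle}\Big)\le\chi_j(b_j)-\theta\sigma(s)\min(b_j,C_j).$$

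As $a_t$ is independent of $\zeta_t$, it follows that

$$\Phi(x_t)\le\Phi(y)+\theta\big(\|z_t\|_1-\mathbb E_t[\sigma_t\tilde r(a_t)]-\|y\|_1\big).$$

Convexity of $\Phi$ and monotonicity of its first term give $\Phi(y^+)\le\frac1N\sum_t\Phi(x_t)+\theta d/N$. Combining with (D.5), on $\mathcal G$,

$$\mathbb E[\Phi(y^+)\mid\hat\beta]\le\Phi(y)-\theta\tilde\Gamma(y)+\theta\langle v,\mathbb E\beta-\hat\beta\rangle+O(d\ell^3/N).$$

*Step 4: removing the conditioning.* By Lemma 5, the first two terms sum to at most $(1-\frac\theta{2\ell})\Phi(y)$, which is nonnegative. The variable $\langle v,\mathbb E\beta-\hat\beta\rangle$ is centered and bounded by $8d$ in absolute value. Its expectation on $\mathcal G$ is therefore at most $8d\,\mathbb P(\mathcal G^c)\le24d/N^3$. ∎

### D.4 Proof of Theorem 2

Let $\mathcal G_{<k}$ be the event that $\mathcal G$ holds in each of the first $k$ epochs. Since $b_j\le d$ at $y_0$, we have $\Phi(y_0)\le d$. Iterating Lemma 7 gives

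$$\mathbb E\big[\Phi(y_K)1_{\mathcal G_{<K}}\big]\le e^{-\ell}d+O(d\ell^4/N)=O(d\ell^4/N).$$

On $\mathcal G_{<K}$ we use Lemma 5, noting that the final mixing increases $F$ by at most $2/N$. The complement has probability at most $3K/N^3$. On it, $F(\hat x)-F_*\le\log(Nd)\le2\ell$, because $F_*\ge0$. Both contributions are $O(d\ell^4/N)$.

Each epoch reads $2N$ samples and spends $O(d')$ operations on each, which gives the stated costs. ∎

### D.5 Proof of Corollary 1

Split time into blocks $\ell=3,4,\dots$ of length $512\ell^22^\ell$. If $2^\ell\ge d\ell$, run Algorithm 2 on block $\ell$ and play its output during block $\ell+1$. Otherwise play $\mathbf 1/d$ during block $\ell+1$. In that case the excess loss per round is at most

$$\log d\le\ell+d/2^\ell\le2d\ell^2/2^\ell.$$

Also play $\mathbf 1/d$ in the first block, at total cost $O(\log d)$.

Block $\ell+1$ thus contributes $O(d\ell^6)$ to the expected excess loss, and it is reached only if $2^\ell\le T$. The total expected loss is at most $TF_*+O(d\log^7T)$.

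The universal portfolio has regret at most $(d-1)\log(T+1)$ on every sequence [16], and its expected loss is at least $TF_*$. The expected loss of the best constant portfolio in hindsight is therefore at least $TF_*-(d-1)\log(T+1)$. Subtracting proves the corollary. ∎
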